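# On a converse of the calmness theorem for optimal value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions on a closed semialgebraic set $T\subset\mathbb R^m$ are optimal value functions of linear programs whose solution sets are nonempty and bounded for every $t\in T$. For coefficients polynomial in $t$, these are exactly the piecewise rational functions that are calm from below at every point. The number of variables can be bounded by a quadratic function of $m$, whatever the degrees and the number of pieces. With $C^\infty$ coefficients, every semialgebraic function that is calm from below occurs with $m+1$ variables, and $m$ variables do not suffice in general. We also prove a converse of Hoffman's bound for piecewise polynomial mappings with polytope values.

**Keywords.** Calmness; Optimal value function; Parametric linear programs; Semialgebraic sets; Upper Lipschitz multifunctions.

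**2020 Mathematics Subject Classification.** 90C31; 90C05, 49J53, 14P10.

## 1. Introduction

Let $T\subset\mathbb R^m$, $m\ge1$, be a closed semialgebraic set. Our *basic model* is the parametric linear program

$$P(t):\quad c(t)^{\top}x\to\min_x\quad\text{s.t. } x\in M(t):=\{x\in\mathbb R^n\mid A(t)x\le b(t)\},\qquad t\in T,\tag{1.1}$$

with finitely many constraints and with coefficients defined on $\mathbb R^m$. Its optimal set is denoted by $\Psi(t)$. We say that (1.1) *represents* a function $\varphi:T\to\mathbb R$ if, for every $t\in T$, the set $\Psi(t)$ is nonempty and bounded and the optimal value is $\varphi(t)$.

The function $\varphi$ is *calm from below* at $\bar t$ if, for some $\rho>0$,

$$\varphi(t)\ge\varphi(\bar t)-\rho\|t-\bar t\|\qquad\text{for all } t\in T \text{ near }\bar t.$$

It is *calm from above* if $-\varphi$ is calm from below. It is *piecewise rational* if $T$ is a finite union of semialgebraic sets $S_l$ and $\varphi=q_l/p_l$ on $S_l$, where $p_l,q_l$ are polynomials and $p_l$ has no zero in $S_l$.

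Klatte [1, Thm. 3.2] proved calmness from below for quasiconvex programs with a Lipschitz objective, a bounded solution set and a calm feasible set mapping. His Example 3.1 shows that boundedness is needed even for linear programs. By Hoffman's bound [2], the theorem applies to (1.1) whenever the coefficients are locally Lipschitz. This suggests the question studied here: *does boundedness of the solution sets force anything on the optimal value function besides calmness from below?*

Earlier work mostly derives properties of $\varphi$ from a given program. Its piecewise rational structure under matrix perturbations is classical [3, 4]; see [5] for recent complexity results. Calmness moduli under perturbations of $b$ and $c$ are studied in [6]. The closest inverse results we know are the following. Continuous piecewise affine maps are linear images of solutions of linear programs with parametric right-hand side [7]. Continuous maps can be generated by general convex programs [8]. The values of Markov decision processes are characterized as functions of the discount factor in [9]. We know of no characterization for linear programs whose matrix depends on several parameters.

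The answer to our question is negative, and it comes with a bound on the number of variables. Put

$$N(m):=\tfrac12(m+1)(5m+2).$$

Theorem 3.1 states that $\varphi$ is represented with polynomial coefficients if and only if it is piecewise rational and calm from below everywhere, and that $N(m)+1$ variables then suffice. This bound is in the spirit of the Bröcker–Scheiderer theorem [10, 11] on the number of inequalities describing a basic semialgebraic set. That theorem alone would still require separate variables for each piece of $\varphi$, so the main work is to let all pieces share their variables. Theorem 3.2 shows that, for semialgebraic $\varphi$ and $C^\infty$ coefficients, the optimal bound is exactly $m+1$. Theorem 3.3 is the counterpart of Theorem 3.1 for feasible set mappings.

Section 2 collects the tools. The results and examples are in Section 3, and Section 4 indicates what remains open.

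## 2. Terminology and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, $\|\cdot\|_1$ for the sum norm, and $a_+:=\max\{a,0\}$. Equations, and inequalities of the form $\ell(x)\ge|a(t)|$, are read as pairs of linear inequalities.

A multifunction $\Gamma:T\rightrightarrows\mathbb R^k$ is *upper Lipschitz* at $\bar t$ if, for some $L$, one has $\Gamma(t)\subset\Gamma(\bar t)+L\|t-\bar t\|B$ for all $t\in T$ near $\bar t$. We call $\Gamma$ *piecewise polynomial* if $T$ is a finite union of semialgebraic sets $S_l$, and $\Gamma(t)=\{x\mid A_l(t)x\le b_l(t)\}$ on $S_l$ with polynomial $A_l,b_l$.

**Lemma 2.1.** *Let the coefficients of (1.1) be locally Lipschitz, and let $\bar t\in T$.*

(i) [2] *If $M(\bar t)\neq\emptyset$, then for each $r>0$ there is some $L$ such that $M(t)\cap rB\subset M(\bar t)+L\|t-\bar t\|B$ for $t$ near $\bar t$.*

(ii) [1, Thm. 3.2] *If $\Psi(\bar t)$ is nonempty and bounded, then the optimal value function is calm from below at $\bar t$.*

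Indeed, a point of $M(t)\cap rB$ violates the system at $\bar t$ by $O(\|t-\bar t\|)$, so Hoffman's bound gives (i). This is the calmness of $M$ required in [1] for (ii).

We use the following standard facts from [12, Chaps. 2, 3, 9], together with the Tarski–Seidenberg principle. All algebraic sets are real.

(S1) A semialgebraic set has the same dimension as its Zariski closure. A proper algebraic subset of an irreducible algebraic set has smaller dimension.

(S2) Given finitely many semialgebraic functions on $S$, there is a finite partition of $S$ into embedded $C^\infty$ submanifolds on which they are $C^\infty$. If $\dim S=d$, then outside a semialgebraic subset of smaller dimension, $S$ is locally a $d$-dimensional submanifold and the functions are continuous.

(S3) If $V\subset\mathbb R^m$ is irreducible of dimension $d$, there are $m-d$ polynomials vanishing on $V$ whose Jacobian has rank $m-d$ on $V$ outside a proper algebraic subset.

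The next lemma is a form of the Łojasiewicz inequality.

**Lemma 2.2.** *Let $\eta\ge0$ be a polynomial, and let $g$ be a locally bounded semialgebraic function on $\{\eta>0\}$. Then $\eta^kg\le\kappa$ on this set, for some integer $k\ge1$ and some polynomial $\kappa\ge0$.*

*Proof.* The supremum of $|g|$ over the compact set $\{\|t\|\le r,\ \eta(t)\ge1/r\}$ is a finite nondecreasing semialgebraic function of $r\geq1$. Hence it is at most $Cr^k$. Take $r=1+\|t\|^2+1/\eta(t)$. □

We finally recall resolution of singularities in the form we need.

**Lemma 2.3.** *Let $V$ be an irreducible algebraic set of dimension $d\ge1$, and let $f_1,\dots,f_k\in\mathbb R(V)$ be nonzero. There is a nonsingular projective variety $X$ over $\mathbb R$ with function field $\mathbb R(V)$, and there are nonsingular hypersurfaces $D_1,\dots,D_d\subset X$, possibly reducible or empty, such that $D_1+\dots+D_d$ is a simple normal crossings divisor containing all zeros and poles of the $f_j$.*

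*Proof.* Hironaka's theorem [13] gives such a divisor, with no bound on the number of its components. Now apply the standard barycentric sequence of blow-ups. Blow up the strata of dimension $0$, then the strict transforms of the strata of dimension $1$, and so on up to dimension $d-2$. At each step the centers are nonsingular and pairwise disjoint. Let $D_i$, $i<d$, be the strict transform of the exceptional divisor of step $i$, and let $D_d$ be that of the original divisor. □

## 3. Calm Functions as Optimal Value Functions

We begin with the characterization.

**Theorem 3.1.** *For a function $\varphi:T\to\mathbb R$ the following are equivalent.*

(i) *$\varphi$ is represented by a program (1.1) with polynomial coefficients.*

(ii) *$\varphi$ is piecewise rational and calm from below at every point of $T$.*

(iii) *$\varphi$ is represented by a program (1.1) with polynomial coefficients and $n\le N(m)+1$.*

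(iv) *$\varphi$ is represented by a program (1.1) in which $b$ and $c$ are constant and $A$ is affine in $t$.*

The proof rests on two lemmas. The first says that, outside a set of smaller dimension, $4d$ signs and one rounding operation locate a point in any given semialgebraic partition of a $d$-dimensional algebraic set. The use of normal crossings models to separate semialgebraic sets is known, see [14]. We combine it with the Gilbert–Varshamov counting argument from coding theory [15].

**Lemma 3.1.** *Let $V\subset\mathbb R^m$ be an algebraic set whose irreducible components all have dimension $d$, and let $\iota:V\to\{1,\dots,J\}$ be semialgebraic. Then there are an algebraic set $E\subset V$ with $\dim E<d$ and polynomials $G_1,\dots,G_{4d}$, $Q$ and $P_\varepsilon$, $\varepsilon\in\{-1,1\}^{4d}$, with the following property. On $V\setminus E$, the $G_\nu$ and $Q$ have no zeros, and*

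$$\Big|\frac{P_\varepsilon(t)}{Q(t)}-\iota(t)\Big|<\frac12\qquad\text{for }\varepsilon=\operatorname{sign}G(t).\tag{3.1}$$

*Proof.* For each component $V_i$, choose a polynomial $\chi_i$ that vanishes on the other components but not identically on $V_i$. Polynomials constructed on the separate components can be multiplied by $\chi_i^2$ and added, after putting the sets $V_i\cap\{\chi_i=0\}$ into $E$. So we may assume that $V$ is irreducible. The case $d=0$ is trivial, so let $d\ge1$.

Choose polynomials $f_1,\dots,f_k$ whose signs determine $\iota$, and discard those that vanish identically on $V$. Take $X$ and $D_1,\dots,D_d$ from Lemma 2.3. For a point $q$ of the compact set $X(\mathbb R)$, put $I(q):=\{i\mid q\in D_i\}$, and let $u_i$, $i\in I(q)$, be local equations of the $D_i$. Near $q$, each $f_j$ is a Laurent monomial in the $u_i$ times a nonvanishing regular function.

*Step 1.* There are sets $C_1,\dots,C_{4d}\subset\{1,\dots,d\}$ such that, for every nonempty $F\subset\{1,\dots,d\}$,

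$$|C_\nu\cap F|\ \text{ is odd for more than } d-|F|\text{ indices }\nu.\tag{3.2}$$

Indeed, choose the $C_\nu$ independently and uniformly at random. For fixed $F$, the parities are independent fair bits. Hence (3.2) fails for some $F$ with probability at most

$$2^{-4d}\sum_{w=1}^d\binom dw\sum_{i\le d-w}\binom{4d}{i}\le2^{-4d}\sum_{j\le d}\binom{5d}{j}\le\Big(\frac{5^5}{2^4\,4^4}\Big)^d<1.$$

The second inequality follows from $\sum_j\binom{5d}{j}4^{5d-j}=5^{5d}$.

*Step 2.* Remove from $X$ the quadric on which the sum of squares of the homogeneous coordinates vanishes. This leaves an affine variety containing $X(\mathbb R)$. Let $\mathcal R$ be its coordinate ring.

Fix generators $g_{\nu,1},g_{\nu,2},\dots$ of the ideal of $\sum_{i\in C_\nu}D_i$ in $\mathcal R$, and put $G_\nu:=\sum_ja_{\nu,j}g_{\nu,j}$ with real coefficients $a_{\nu,j}$. Near any $q\in X(\mathbb R)$,

$$G_\nu=\gamma_\nu\prod_{i\in C_\nu\cap I(q)}u_i$$

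with a regular function $\gamma_\nu$. Since the $g_{\nu,j}$ generate the ideal, $\gamma_\nu(q)=0$ is a nontrivial linear condition on $(a_{\nu,j})_j$. It does not depend on the choice of the $u_i$.

The set $\{q\mid I(q)=I\}$ has dimension at most $d-|I|$. Thus the pairs $(q,a)$ with $I(q)=I$ at which $d-|I|+1$ of the $\gamma_\nu$ vanish form a semialgebraic set of smaller dimension than the space of all $a$. We can therefore fix $a$ such that no $G_\nu$ is identically zero and, for every $q\in X(\mathbb R)$,

$$\gamma_\nu(q)=0\ \text{ for at most } d-|I(q)|\text{ indices }\nu.\tag{3.3}$$

*Step 3.* For sign vectors $\varepsilon,\tau$, let $X_{\varepsilon,\tau}$ be the set of real points outside $\bigcup_iD_i$ at which $\operatorname{sign}G=\varepsilon$ and $\operatorname{sign}f=\tau$. We claim that, for fixed $\varepsilon$, these sets have pairwise disjoint closures.

Let $q'\in X_{\varepsilon,\tau'}$ and $q''\in X_{\varepsilon,\tau''}$ be sufficiently close to the same point $q$. Put $F:=\{i\in I(q)\mid u_i(q')u_i(q'')<0\}$. If $\gamma_\nu(q)\ne0$, then $|C_\nu\cap F|$ is even, because $G_\nu$ has the same sign at $q'$ and $q''$. By (3.3), this number is odd for at most $d-|I(q)|\le d-|F|$ indices. So $F=\emptyset$ by (3.2). The monomial form of the $f_j$ now gives $\tau'=\tau''$, which proves the claim.

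The ring $\mathcal R$ separates the points of $X(\mathbb R)$. By the Stone–Weierstrass theorem there is $Y_\varepsilon\in\mathcal R$ which, on each $X_{\varepsilon,\tau}$, differs by less than $1/2$ from the value of $\iota$ belonging to $\tau$.

Regard $G_\nu$ and $Y_\varepsilon$ as rational functions on $V$, with a common denominator $Q$. Write $Y_\varepsilon=P_\varepsilon/Q$, and replace $G_\nu$ by the polynomial $Q^2G_\nu$. Outside a proper algebraic subset $E$ of $V$, the birational map to $X$ is defined and avoids $\bigcup_iD_i$, and $Q$ and the $G_\nu$ do not vanish. There (3.1) holds. □

The second lemma constructs exact penalties that are affine in a fixed number of auxiliary variables.

**Lemma 3.2.** *For $l=1,\dots,L$, let $S_l\subset\mathbb R^m$ be semialgebraic, and let $e_l:\mathbb R^m\to[0,\infty)$ be semialgebraic and locally bounded. Suppose that $e_l$ vanishes on $S_l$ and is calm from above at each point of $S_l$. Then there exist*

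- *a finite linear system in $z\in\mathbb R^{N(m)}$, with coefficients polynomial in $t$ and bounded solution sets $Z(t)$,*
- *points $z(t)\in Z(t)$, $t\in\mathbb R^m$,*
- *finite sets $\Pi_l$ of pairs $(\theta,\sigma)$ of polynomials, where $\theta(t)\ge0$ and $\sigma(t,z)$ is affine in $z$,*

*such that*

(a) *$\theta(t)e_l(t)\le\sigma(t,z(t))$ for all $t\in\mathbb R^m$ and $(\theta,\sigma)\in\Pi_l$;*

(b) *for each $t\in S_l$, some $(\theta,\sigma)\in\Pi_l$ satisfies $\theta(t)>0$ and $\sigma(t,\cdot)=0$ on $Z(t)$.*

*Proof.* We construct algebraic sets $\mathbb R^m=W_m\supset\dots\supset W_{-1}=\emptyset$ with $\dim W_d\le d$. At stage $d$ we introduce a new block of $m+3d+1$ variables, together with pairs that satisfy (a) everywhere and give (b) on $W_d\setminus W_{d-1}$. The set $Z(t)$ will be the product of the solution sets of the blocks. Since $\sum_{d=0}^m(m+3d+1)=N(m)$, this will prove the lemma.

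If $\dim W_d<d$, put $W_{d-1}:=W_d$ and fix the variables of the block at zero. Otherwise let $V$ be the union of the $d$-dimensional irreducible components of $W_d$.

*Step 1: the exceptional set.* Number the subsets of $\{1,\dots,L\}$ by $1,\dots,J$, and let $\iota(t)$ be the number assigned to $\{l\mid t\in S_l\}$. Take $E,G,Q,P_\varepsilon$ from Lemma 3.1. By (3.1), $\iota$ is locally constant on $V\setminus E$.

Apply (S3) to each component of $V$ and combine the results with the factors $\chi_i^2$ as above. This gives polynomials $h=(h_1,\dots,h_{m-d})$ vanishing on $V$, whose Jacobian has full rank on $V$ outside a set of dimension less than $d$. Put

$$\rho_l(\bar t):=\sup_{0<\|t-\bar t\|\le1}\frac{e_l(t)}{\|t-\bar t\|}\quad(\bar t\in S_l),\qquad\rho_l:=0\ \text{ elsewhere}.$$

These functions are semialgebraic. They are finite by calmness and local boundedness.

Using (S1) and (S2), enlarge $E$ so that at each point of $V\setminus E$ the set $V$ is a $d$-dimensional submanifold, $Dh$ has full rank, and all $\rho_l|_V$ are continuous. We keep $E\subset V$ algebraic with $\dim E<d$. Let $W_{d-1}$ be the union of $E$ and the components of $W_d$ of dimension less than $d$.

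Let $\bar t\in S_l\cap(V\setminus E)$. Points of $V$ near $\bar t$ belong to $S_l$, and $\rho_l$ is bounded on them. Hence $e_l\le C\operatorname{dist}(\cdot,V)$ near $\bar t$. Moreover, $V$ coincides near $\bar t$ with the manifold $\{h=0\}$, which contains it and has the same dimension. Since $Dh(\bar t)$ has full rank, we obtain

$$e_l(t)\le C'\|h(t)\|_1\qquad\text{for all } t\in\mathbb R^m\text{ near }\bar t.\tag{3.4}$$

*Step 2: the block.* Its variables are $s\in[-1,1]^{m-d}$, $w\in[-1,1]^{4d}$ and $y\in[1,J]$. Define

$$H_\varepsilon(w):=\sum_\nu(1-\varepsilon_\nu w_\nu),\qquad R_{\varepsilon,\alpha}:=Q\,(P_\varepsilon-\alpha Q)\quad(\alpha=1,\tfrac32,2,\dots,J).$$

Choose a polynomial $K$ with $K\ge Q^2$ and $K\ge J|R_{\varepsilon,\alpha}|$ for all $\varepsilon,\alpha$. Besides the bounds on the variables, impose

$$G_\nu(t)w_\nu\ge|G_\nu(t)|,\qquad R_{\varepsilon,\alpha}(t)(y-\alpha)+K(t)H_\varepsilon(w)\ge\tfrac12|R_{\varepsilon,\alpha}(t)|\tag{3.5}$$

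for all $\nu$, all $\varepsilon$ and all non-integer $\alpha$.

We now define this block of $z(t)$. Put $s_i(t):=\operatorname{sign}h_i(t)$. Put $w_\nu(t):=1$ if $G_\nu(t)\ge0$, and $w_\nu(t):=-1$ otherwise. If $Q(t)\ne0$, let $y(t)$ be the element of $\{1,\dots,J\}$ nearest to $P_{w(t)}(t)/Q(t)$, the smaller one in case of a tie. If $Q(t)=0$, put $y(t):=1$.

This point satisfies (3.5). For $\varepsilon\ne w(t)$, use $H_\varepsilon(w(t))\ge2$ and the choice of $K$. For $\varepsilon=w(t)$, either $R_{\varepsilon,\alpha}(t)=0$, or $y(t)-\alpha$ has the sign of $R_{\varepsilon,\alpha}(t)$ and modulus at least $1/2$.

Conversely, let $t\in V\setminus E$. The first group of inequalities in (3.5) forces $w=\operatorname{sign}G(t)$. By (3.1), the second group, taken for this sign vector, then forces $y=\iota(t)$.

*Step 3: the penalties.* Fix $l$, a sign vector $\varepsilon$, and an integer $j$ whose associated subset contains $l$. Put

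$$\Delta(t,z):=R_{\varepsilon,j}(t)(y-j)+K(t)H_\varepsilon(w).$$

If $(w(t),y(t))=(\varepsilon,j)$, then $\Delta(t,z(t))=0$. Otherwise

$$\Delta(t,z(t))\ge\tfrac12Q(t)^2.\tag{3.6}$$

For $w(t)\neq\varepsilon$, this follows from the choice of $K$. For $w(t)=\varepsilon$, $y(t)\ne j$ and $Q(t)\neq0$, the number $P_\varepsilon(t)/Q(t)-j$ has the sign of $y(t)-j$ and modulus at least $1/2$. The remaining case $Q(t)=0$ is trivial.

Let $\omega,\eta\ge0$ be polynomials with zero sets $V$ and $E$, respectively, and define

$$\sigma^0(t,z):=\Delta(t,z)+\sum_ih_i(t)s_i+\omega(t),\qquad\psi(t):=\sigma^0(t,z(t)).$$

Then $\psi$ is semialgebraic and $\psi\ge\|h\|_1+\omega$.

We claim that every $\bar t\notin E$ has a neighborhood on which $e_l\le C\psi$ for some $C$. If $\bar t\notin V$, this holds because $\omega(\bar t)>0$. If $\bar t\in V\setminus E$, then $(w(t),y(t))=(\operatorname{sign}G(\bar t),\iota(\bar t))$ for all $t\in\mathbb R^m$ near $\bar t$. If this pair differs from $(\varepsilon,j)$, use (3.6) and $Q(\bar t)\ne0$. If it equals $(\varepsilon,j)$, then $\bar t\in S_l$ and (3.4) applies.

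Thus $e_l/\psi$, read as $0$ where $\psi=0$, is locally bounded outside $E$. Lemma 2.2 gives $\eta^ke_l\le\kappa\psi$ there, and this inequality is trivial on $E$. We put the pair $(\eta^k,\kappa\sigma^0)$ into $\Pi_l$. It satisfies (a).

Finally, let $t\in S_l\cap(W_d\setminus W_{d-1})$, so that $t\in V\setminus E$. Take the pair belonging to $\varepsilon=\operatorname{sign}G(t)$ and $j=\iota(t)$. We have $\eta(t)>0$, $h(t)=0$ and $\omega(t)=0$. By Step 2, $\Delta(t,\cdot)=0$ on $Z(t)$. This is (b). □

*Proof of Theorem 3.1.* (i)⇒(ii). Calmness from below follows from Lemma 2.1(ii). The polytope $\Psi(t)$ has a vertex, which is a basic solution $A_I(t)^{-1}b_I(t)$ for a set $I$ of $n$ rows. For each $I$, the parameters at which $A_I(t)$ is nonsingular and this point is optimal form a semialgebraic set. On this set $\varphi$ is rational by Cramer's rule.

(ii)⇒(iii). Write $\varphi=q_l/p_l$ on $S_l$. After multiplying numerator and denominator by $p_l$, we may assume that $p_l\ge0$ on $\mathbb R^m$ and $p_l>0$ on $S_l$. Put $e_l:=(q_l-p_l\varphi)_+$ on $T$ and $e_l:=0$ elsewhere.

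Since $T$ is closed and $\varphi$ is locally bounded below, $e_l$ is locally bounded. It vanishes on $S_l$. For $\bar t\in S_l$ and $t\in T$ near $\bar t$,

$$q_l(t)-p_l(t)\varphi(t)\le q_l(t)-p_l(t)\varphi(\bar t)+\rho\,p_l(t)\|t-\bar t\|=O(\|t-\bar t\|).$$

So Lemma 3.2 applies. Consider the program

$$x_0\to\min_{x_0,z}\quad\text{s.t.}\quad z\in Z(t),\quad\theta(t)\big(q_l(t)-p_l(t)x_0\big)\le\sigma(t,z)\quad\forall l,\ \forall(\theta,\sigma)\in\Pi_l.$$

By (a), the point $(\varphi(t),z(t))$ is feasible. By (b), every feasible point satisfies $x_0\ge\varphi(t)$. Hence the optimal value is $\varphi(t)$, and the optimal set is a nonempty subset of the bounded set $\{\varphi(t)\}\times Z(t)$.

(iii)⇒(iv). Introduce a new variable for each monomial $t^\alpha$ and each product $t^\alpha x_i$, up to the largest degree that occurs. These variables are determined recursively by equations of the form $\xi'=t_j\xi$, starting from the $x_i$ and from a variable fixed at $1$. In the new variables, the objective and the original constraints have constant coefficients. For each $t$, the new optimal set is an affine image of the old one.

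The implication (iv)⇒(i) is trivial. □

**Remark 3.1.** Resolution of singularities is needed only for the bound in (iii). Without it, one uses in Step 2 a separate sign variable for every polynomial that describes the sets $S_l$.

Without the boundedness of $\Psi(t)$, *every* piecewise rational function occurs. To see this, write the pieces as $S_l=\{h=0,\ g_1>0,\dots,g_k>0\}$. Minimize $x_0$ subject to

$$p_lx_0\ge q_l+hv+\textstyle\sum_jz_j,\qquad g_jz_j\ge0,$$

with new variables $v,z_j$ for each $l$. On $S_l$ these constraints amount to $x_0\ge\varphi(t)$, and off $S_l$ they do not restrict $x_0$. So calmness from below is exactly what the boundedness hypothesis of [1] contributes. □

For smooth coefficients we can determine the number of variables exactly.

**Theorem 3.2.** (i) *A semialgebraic function $\varphi:T\to\mathbb R$ is represented by a program (1.1) with $C^\infty$ coefficients if and only if it is calm from below at every point of $T$. In that case $m+1$ variables suffice.*

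(ii) *If (1.1) represents $\varphi(t)=1-\|t\|_1$ on $T=\mathbb R^m$ and its coefficients are differentiable at $0$, then $n\ge m+1$.*

*Proof.* (i) Necessity follows from Lemma 2.1(ii). Conversely, let $\varphi$ be calm from below everywhere. It is then bounded below on compact subsets of $T$. So there is a finite semialgebraic function $\rho\geq0$ on $T$ with

$$\varphi(t)\ge\varphi(\bar t)-\rho(\bar t)\|t-\bar t\|\qquad(t,\bar t\in T,\ \|t-\bar t\|\le1).\tag{3.7}$$

By (S2), partition $T$ into submanifolds $V_1,\dots,V_k$ on which $\varphi$ and $\rho$ are smooth. Let $O_i$ be an open tubular neighborhood of $V_i$, with smooth nearest point projection $\pi_i:O_i\to V_i$. Put $\lambda_i(t):=\min\{1,\operatorname{dist}(t,\mathbb R^m\setminus O_i)\}$ and

$$u_i(t):=\lambda_i(t)\frac{t-\pi_i(t)}{\|t-\pi_i(t)\|}\quad(t\in O_i\setminus V_i),\qquad u_i(t):=0\ \text{ otherwise}.$$

Each $u_i$ is continuous at every point outside $V_i$. Hence $u:=\sum_iu_i$ satisfies $\|u\|\le k$, and $u-u_i$ is continuous at every point of $V_i$.

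Using a partition of unity, choose smooth maps $o_i:V_i\to\mathbb R^m$ and $K_i:V_i\to\mathbb R$ with $\|u-u_i-o_i\|\le\lambda_i/4$ and $K_i\ge2\rho/\lambda_i$ on $V_i$. By continuity, $V_i$ has an open neighborhood $U_i\subset O_i$ on which, with $p:=\pi_i(t)$, we have $\|t-p\|\le1$ and

$$(t-p)^\top(u(t)-o_i(p))\ge\big(\lambda_i(t)-\|u(t)-u_i(t)-o_i(p)\|\big)\|t-p\|\ge\tfrac12\lambda_i(p)\|t-p\|.$$

Together with (3.7), this shows that for $t\in U_i\cap T$ the point $(x_0,z)=(\varphi(t),u(t))$ satisfies

$$x_0\ge\varphi(p)-K_i(p)\,(t-p)^\top(z-o_i(p)).\tag{3.8}$$

The coefficients of (3.8) are smooth on $U_i$. Multiply (3.8) by a function $\theta_i>0$ on $U_i$ such that the new coefficients, extended by zero, are $C^\infty$ on $\mathbb R^m$. For this, take a locally finite partition of unity $(\beta_\nu)$ with compact supports in $U_i$, and put $\theta_i:=\sum_\nu c_\nu\beta_\nu$ with sufficiently rapidly decreasing $c_\nu>0$.

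Now minimize $x_0$ subject to these $k$ inequalities and $z\in[-k,k]^m$. For $t\in T$ the point $(\varphi(t),u(t))$ is feasible. For $t\in V_i$, inequality (3.8) reads $x_0\ge\varphi(t)$. So the program represents $\varphi$.

(ii) Choose $x(t)\in\Psi(t)$. These points are bounded for $t$ near $0$. Otherwise a limit $\xi$ of $x(t)/\|x(t)\|$ would satisfy $A(0)\xi\le0$ and $c(0)^\top\xi=0$, contradicting the boundedness of $\Psi(0)$.

Let $y\ge0$ be dual optimal at $t=0$. Then $r(t):=c(t)+A(t)^\top y$ vanishes at $0$, and $-b(0)^\top y=1$. Also $c(0)\ne0$, because $\varphi(0)=1$.

Suppose that $n\le m$. Then there is $(v,\mu)\in\mathbb R^{m+1}\setminus\{0\}$ with $Dr(0)v=\mu c(0)$, and necessarily $v\ne0$. For $t=sv$ with $|s|$ small, the multiplier $(1+\mu s)y\ge0$ gives

$$\varphi(sv)\ge\big(r(sv)+\mu sA(sv)^\top y\big)^\top x(sv)-(1+\mu s)\,b(sv)^\top y.$$

The first term is $o(s)$, since $A(0)^\top y=-c(0)$. Thus $\varphi(sv)\ge1+\gamma s+o(s)$ for some constant $\gamma$. Adding the inequalities for $s$ and $-s$ yields $-2|s|\,\|v\|_1\ge o(s)$, a contradiction. □

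In particular, suppose that a quasiconvex semi-infinite program satisfies the hypotheses of [1, Thm. 3.2] at every $t\in T$ and has a semialgebraic optimal value function. Then it has the same optimal values as a finite linear program with smooth coefficients and $m+1$ variables.

We give two examples. The first shows that calmness cannot be replaced by continuity in Theorem 3.1.

**Example 3.1.** (continuous, piecewise rational, not representable) On $\mathbb R^2$, let

$$\varphi_0(t):=\frac{|t_1^5t_2|}{t_1^6+t_2^4},\qquad\varphi_0(0):=0.$$

Since $\varphi_0\le(t_1^6+t_2^4)^{1/12}$, the function is continuous. It is represented by the program

$$x\to\min\quad\text{s.t.}\quad x\ge0,\quad(t_1^6+t_2^4)x\ge|t_1^5t_2|.$$

However, $\varphi_0(\tau^2,\tau^3)=\tau/2$ for $\tau>0$. So $-\varphi_0$ is not calm from below at $0$, and no program with locally Lipschitz coefficients represents it.

This cannot happen for $m=1$. A rational function of one variable is analytic wherever it has a finite limit. Hence, for $m=1$, condition (ii) of Theorem 3.1 just means that $\varphi$ is piecewise rational and lower semicontinuous. □

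The second example shows that polynomial coefficients can require many more variables than smooth ones. It adapts the fan argument of [10, 11].

**Example 3.2.** (one variable with smooth data, at least $m$ with polynomial data) Let $\varphi=1$ on the open positive orthant of $\mathbb R^m$, and $\varphi=0$ elsewhere. Take a smooth $\theta\ge0$ that is positive exactly on this orthant. Minimizing $x$ subject to $x\ge0$ and $\theta(t)(x-1)\ge0$ represents $\varphi$.

Now let (1.1) represent $\varphi$ with polynomial coefficients. For each set $I$ of $n$ rows with $\det A_I\not\equiv0$, consider the basic dual solution $y_I:=-A_I^{-\top}c$ and its value $v_I:=-b_I^\top y_I$. Put

$$t^\varepsilon:=(\varepsilon_1\tau,\varepsilon_2\tau^k,\dots,\varepsilon_m\tau^{k^{m-1}}),\qquad\varepsilon\in\{-1,1\}^m.$$

Take $k$ large and then $\tau>0$ small. Each of the rational functions $\det A_I$, $(y_I)_i$, $v_I-1$ that is not identically zero is then defined and nonzero at all $t^\varepsilon$. Its sign there is a fixed sign times a monomial in $\varepsilon$.

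Let $I$ be an optimal basis at $t^{(1,\dots,1)}$. Then $v_I\equiv1$, and $y_I\ge0$ at this point. If $n<m$, some $\varepsilon\neq(1,\dots,1)$ leaves the signs of all $n$ multipliers unchanged. Weak duality gives $\varphi(t^\varepsilon)\ge1$, which is false. So $n\ge m$. □

We turn to the feasible set mapping. Hoffman's bound makes a linear system with bounded solution sets upper Lipschitz in its parameters. The next theorem is a converse, up to a projection.

**Theorem 3.3.** *Let $\Gamma:T\rightrightarrows\mathbb R^k$ have nonempty bounded values. The following are equivalent.*

(i) *There is a finite linear system in $(x,z)\in\mathbb R^k\times\mathbb R^N$ with polynomial coefficients whose solution set $M(t)$, for each $t\in T$, is bounded and projects onto $\Gamma(t)$.*

(ii) *$\Gamma$ is piecewise polynomial and upper Lipschitz at every point of $T$.*

*In (i) one can always take $N=N(m)$.*

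*Proof.* (i)⇒(ii). Fourier–Motzkin elimination, with a case distinction on the signs of the coefficients at each step, shows that $\Gamma$ is piecewise polynomial. The sets $M(t)$ are uniformly bounded near any $\bar t\in T$, since otherwise a limit of normalized points would be a recession direction of $M(\bar t)$. By Lemma 2.1(i), $M$ is upper Lipschitz at $\bar t$, and so is $\Gamma$.

(ii)⇒(i). For each piece $S_l$ and each inequality $a(t)^\top x\le\beta(t)$ of the system describing $\Gamma$ on $S_l$, put

$$e(t):=\max_{x\in\Gamma(t)}\big(a(t)^\top x-\beta(t)\big)_+\quad(t\in T),\qquad e(t):=0\quad(t\notin T).$$

This function is semialgebraic and vanishes on $S_l$. By the upper Lipschitz property, it is locally bounded, and it is calm from above at each point of $S_l$.

Apply Lemma 3.2 to all these pairs $(S_l,e)$. Define $M(t)$ by $z\in Z(t)$ and the corresponding inequalities

$$\theta(t)\big(a(t)^\top x-\beta(t)\big)\le\sigma(t,z).$$

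Properties (a) and (b) give, respectively, the two inclusions

$$\Gamma(t)\times\{z(t)\}\subset M(t)\subset\Gamma(t)\times Z(t).$$

These imply (i). □

## 4. Concluding Remarks

For linear programs with polynomial coefficients and nonempty bounded solution sets, calmness from below is the only restriction on the optimal value function beyond piecewise rationality. The upper Lipschitz property plays the same role for projections of bounded feasible sets.

One quantitative question is not settled here. With polynomial coefficients, the least number of variables that serves all representable functions of $m$ parameters lies between $m+1$ and $N(m)+1$. We do not know whether it grows linearly in $m$. We have also not estimated the degrees of the coefficients or the number of constraints. For a bounded number of variables, the latter must grow with the number of distinct rational pieces of $\varphi$, because each piece comes from a basis.
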